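\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Lag}{\mathcal L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Implicit Hessian damping allows arbitrarily fast time scaling in finite-dimensional inertial primal-dual dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence theorems for time-scaled inertial dynamics restrict the growth of the scaling coefficient $\beta$, and this restriction limits their rates. We prove that in finite dimension implicit Hessian damping removes the restriction. We study a mixed-order primal-dual system for linearly constrained convex optimization, in which the gradient is extrapolated by a fixed, arbitrarily small fraction $\kappa$ of the viscous relaxation time. For every nondecreasing $\beta$, the trajectory converges to a saddle point, and the objective, feasibility and stationarity residuals at the extrapolated point are $o(1/\int_{t-1}^t\beta)$ in normalized time. A nonintegrable Tikhonov coefficient selects the minimum-norm solution at the same rate, and an integrable one gives trajectories of finite length. The proof rests on an inequality for nested convex sets. Convergence can fail without Hessian damping. It can also fail in infinite dimension, where the largest admissible exponential growth rate of $\beta$ is $\kappa/(1-\kappa)$.
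\end{abstract}

\section{Introduction}

Let $\X$ and $\Y$ be real Hilbert spaces, $f:\X\to\R$ a convex function of class $C^1$, $A:\X\to\Y$ a bounded linear operator, and $b\in\Y$. We consider the problem
\begin{equation}\label{P}
\min_{x\in\X} f(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
whose Lagrangian is $\Lag(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}$. The set $\Omega$ of saddle points of $\Lag$ is assumed to be nonempty. It is the product of the solution set $S$ and the set of multipliers. In particular $\nabla f=-A^*\lambda^*$ on $S$ for every multiplier $\lambda^*$. We write $f^*$ for the optimal value.

\subsection{Related works}

An inertial system can be accelerated by multiplying its gradient term by a growing coefficient $\beta(t)$. For the equation of Su, Boyd and Cand\`es \cite{SBC}, with damping $\alpha/t$, Attouch, Chbani and Riahi \cite{ACR} obtained the rate $O(1/(t^2\beta))$ under the condition $t\dot\beta\le(\alpha-3)\beta$. For problem \eqref{P}, He, Hu and Fang \cite{HHF} coupled a second-order primal equation with a first-order dual equation. With constant damping they obtained the rate $O(1/\beta)$, provided that $\dot\beta/\beta$ stays below a constant. Such conditions have a common origin. The Lyapunov function contains $\beta$ times the optimality gap, and the dissipation must absorb the derivative of $\beta$.

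A vanishing Tikhonov term selects the minimum-norm solution, as Attouch and Czarnecki \cite{AC} showed for the heavy ball. Zhu, Hu and Fang \cite{ZHF} proved this for a slowly damped primal-dual system with power-law coefficients.

Implicit Hessian damping consists in evaluating the gradient at $x+\Gamma\dot x$; see Alecsa, L\'aszl\'o and Pin\c{t}a \cite{ALP}. Attouch, Fadili and Kungurtsev \cite{AFK} took this point as a new unknown and obtained a first-order system, as we do below. For one particular choice of $\Gamma$, the extrapolated point follows a rescaled gradient flow; see Attouch, Bo\c{t} and Nguyen \cite{ABN}. Recent work on primal-dual systems with implicit Hessian damping or Tikhonov regularization includes \cite{SGHT,LX,LXHZ}.

Our starting point is the paper of Ma, Li and Xiao \cite{MLX}, which combines all these ingredients with a general coefficient $\beta$. Consider
\begin{equation}\label{GS}
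\begin{cases}
\ddot x+\gamma(t)\dot x+\beta(t)\nabla_x\Lag(z,\lambda)+\epsilon(t)z=0,\qquad z=x+\Gamma(t)\dot x,\\
\dot\lambda=\eta(t)(Az-b)+\sigma(t)A\dot z.
\end{cases}
\end{equation}
Expanding $\dot z$ shows that their system is \eqref{GS} with $\gamma=\alpha/t^q$, $\Gamma=r_0+r/t^q$, $\eta=t^q\beta$ and $\sigma=t^{2q}\beta$, plus a term $-t^q\epsilon\lambda$ in the dual equation. They prove strong convergence to the minimum-norm saddle point under assumptions that include
\[
t^{q-1}\beta(t)/\epsilon(t)\to0,\qquad \limsup_{t\to\infty}\,t^q\dot\beta(t)/\beta(t)<1 .
\]
Their assumptions and rates are the same for $\Gamma=0$ as for $\Gamma>0$, and the benefit of the Hessian damping is observed only numerically. This raises the question of how general $\beta$ can be, and whether the Hessian damping changes the answer.

We study this question when $\Gamma>0$, $\int^\infty dt/\Gamma=\infty$, and
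\begin{equation}\label{kappa}
\gamma\Gamma-\dot\Gamma\equiv\kappa\in(0,1).
\end{equation}
For constant damping this holds with $\Gamma=\kappa/\gamma$. For $\gamma=\alpha/t^q$ it holds with $\Gamma\sim\kappa t^q/\alpha$ (Example \ref{ex:slow}). The endpoint $\kappa=1$ is the case of \cite{ABN}, where $z$ has no inertia.

The change of time $d\tau=dt/\Gamma$ replaces $(\gamma,\Gamma,\beta,\epsilon,\eta,\sigma)$ by $(\kappa,1,\Gamma^2\beta,\Gamma^2\epsilon,\Gamma\eta,\sigma)$. After renaming, it therefore suffices to study
\begin{equation}\label{DS}
\begin{cases}
\ddot x+\kappa\dot x+\beta(t)\nabla_x\Lag(z,\lambda)+\epsilon(t)z=0,\qquad z=x+\dot x,\\
\dot\lambda=\eta(t)(Az-b)+\sigma(t)A\dot z,
\end{cases}\qquad t\ge0 .
\end{equation}
The gains $\eta$ and $\sigma$ are continuous, and our only standing assumption on $\beta$ and $\epsilon$ is
\begin{equation}\label{H}\tag{H}
\beta,\epsilon\in C^1,\quad \beta>0\text{ is nondecreasing},\quad \epsilon\ge0\text{ is nonincreasing},\quad \epsilon(t)\to0 .
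\end{equation}
A solution is a pair $x\in C^2$, $\lambda\in C^1$ satisfying \eqref{DS} on $[0,\infty)$. If $\nabla f$ is Lipschitz continuous, the Cauchy--Lipschitz theorem gives a unique solution for any data prescribed at any time.

\subsection{Main Contributions}

(a) In finite dimension no growth condition on $\beta$ is needed, however small $\kappa$ is (Theorem \ref{main}). Take $\eta=\rho\beta$ and $\sigma=\rho$, where $\rho$ exceeds a constant independent of $\beta$ and $\epsilon$. Then every trajectory converges to a saddle point, and
\[
|f(z(t))-f^*|+\norm{Az(t)-b}+\norm{\nabla_x\Lag(z(t),\lambda(t))}=o\Big(1\Big/\int_{t-1}^t\beta\Big).
\]
The primal limit has minimum norm whenever $\int^\infty\epsilon=\infty$. The coefficient $\beta$ may grow faster than any prescribed function, and as irregularly as one likes. We assume that $\nabla f$ is Lipschitz continuous only when $A\ne0$.

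(b) The proof uses an inequality for nested convex sets (Lemma \ref{geo}). Manselli and Pucci \cite{MP} proved that bounded steepest descent curves of quasiconvex functions on $\R^d$ have finite length; see \cite{DDDL,ST} for the extension to self-contracted curves. Inertial trajectories need not be self-contracted, and the objective need not decrease along them. Our inequality applies to such curves. It gives finite length without the Kurdyka--\L ojasiewicz assumption used for damped systems in \cite{BBJ}.

(c) Both the finite dimension and the Hessian damping are needed. In infinite dimension the exponential growth rate $\kappa/(1-\kappa)$ is admissible, and every larger rate can produce unbounded trajectories, whatever the dual gains (Theorem \ref{hilbert}). Without Hessian damping, convergence can fail on the real line (Example \ref{ex:none}).

\subsection{Organization}

Section \ref{sec:pre} proves the geometric inequality and derives a length estimate from it. Section \ref{sec:ana} contains the convergence theorem and its infinite-dimensional counterpart. Section \ref{sec:ex} gives examples.

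\section{Preliminary results}\label{sec:pre}

The first lemma concerns a path that is confined to a shrinking convex set. It bounds the total depth by which the set recedes from the path.

\begin{lemma}\label{geo}
For every $d\ge1$ and $\vartheta\in(0,1]$ there is a constant $C(d,\vartheta)$ with the following property. Let $K_1\supset\dots\supset K_n\supset K$ be nonempty closed convex subsets of $\R^d$, and let $y_1,\dots,y_n\in\R^d$ satisfy $y_j\in K_k$ whenever $j>k$. Put
\[
\ell=\sum_{k<n}\norm{y_{k+1}-y_k},\qquad D=\max_k\dist(y_k,K).
\]
Then
\[
\sum_{k=1}^n\dist(y_k,K_k)\le\vartheta\ell+C(d,\vartheta)D .
\]
\end{lemma}

\begin{proof}
An $m$-disc is a closed ball in an $m$-dimensional affine subspace. A $0$-disc of any radius is a point. We prove the following statement by downward induction on $m\in\{0,\dots,d\}$.

\smallskip
$(P_m)$ For all $r,\vartheta\in(0,1]$ there is $C=C(d,m,r,\vartheta)$ with this property. Let $K_k,K,y_k$ be as in the lemma, let $h_k>0$, and let $B_k$ be $m$-discs of radius $r$ in the closed unit ball such that
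\begin{equation}\label{cut}
\ip{\nu}{y-y_k}\le-h_k\qquad(\nu\in B_k,\ y\in K_k).
\end{equation}
Then $\sum_kh_k\le\vartheta\ell+CD$.
\smallskip

The lemma follows from $(P_0)$. Indeed, discarding the indices with $y_k\in K_k$ increases neither $\ell$ nor $D$. For the other indices, take $h_k=\dist(y_k,K_k)$ and the unit vector pointing to $y_k$ from its projection on $K_k$.

A \emph{block} is a set $J$ of consecutive indices. Let $H_J=\sum_{k\in J}h_k$, let $\ell_J$ be the length of the path $(y_k)_{k\in J}$, and let $K_J=K_{\max J}$. Given $\delta\in[0,r/2]$, call $J$ \emph{flat} if $\bigcup_{k\in J}B_k$ lies within distance $\delta$ of some $m$-dimensional affine subspace $E$.

\emph{Step 1: merging a flat block.} We claim that for a flat block $J$ there are $i\in J$ and $\bar\nu$ with $\norm{\bar\nu}\le1$ such that
\begin{equation}\label{merge}
\ip{\bar\nu}{y-y_i}\le-(r/2)^mH_J+2\delta\ell_J\qquad(y\in K_J).
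\end{equation}
A vector of length $r$ parallel to $B_k$ has a component normal to $E$ of length at most $\delta\le r/2$. Hence the projection of $B_k$ on $E$ contains an $m$-disc of radius $r/2$. All these projections lie in a single ball of $E$ of radius $1$. Averaging over that ball gives a point of $E$ that belongs to the projections of $B_{k_1},\dots,B_{k_l}$, where $k_1<\dots<k_l$ are in $J$ and $\sum_jh_{k_j}\ge(r/2)^mH_J$.

Choose $\nu_j\in B_{k_j}$ projecting to this point, so that $\norm{\nu_j-\nu_l}\le2\delta$. For $y\in K_J$, \eqref{cut} gives
\[
\ip{\nu_l}{y-y_{k_1}}=\sum_{j<l}\ip{\nu_l}{y_{k_{j+1}}-y_{k_j}}+\ip{\nu_l}{y-y_{k_l}}\le-\sum_{j\le l}h_{k_j}+2\delta\ell_J .
\]
This proves \eqref{merge}.

\emph{Step 2: the case $m=d$.} The whole index set is flat with $\delta=0$. Taking for $y$ in \eqref{merge} the projection of $y_i$ on $K$, we obtain $\sum_kh_k\le(2/r)^dD$.

\emph{Step 3: from $m+1$ to $m$.} Put
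\[
c_0=\tfrac14(r/2)^m,\qquad\delta=\min\{r/2,\ c_0\vartheta/4\},\qquad\tau=c_0\vartheta/8 .
\]
Partition the indices from left to right, taking each time the shortest block that is not flat. A final flat block may remain. Since single indices are flat, each block $J$ of the partition is a union of at most two flat blocks. One of these carries at least half of $H_J$.

Call $J$ \emph{heavy} if $H_J>\vartheta\ell_J/2$. The other blocks contribute at most $\vartheta\ell/2$ to $\sum_kh_k$. For a heavy block we have $2\delta\ell_J\le c_0H_J$, so Step 1 provides $i\in J$ and $\bar\nu$ with
\begin{equation}\label{heavy}
\ip{\bar\nu}{y-y_i}\le-c_0H_J\qquad(y\in K_J).
\end{equation}
In particular, the final flat block contributes at most $D/c_0$ if it is heavy.

Now let $J$ be heavy and not flat, and let $N_J$ be the convex hull of $\bigcup_{k\in J}B_k$. By \eqref{cut},
\[
\ip{\nu}{y-y_i}\le\ell_J\le2H_J/\vartheta\qquad(\nu\in N_J,\ y\in K_J).
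\]
Combining this with \eqref{heavy}, we obtain
\[
\ip{\nu}{y-y_i}\le-c_0H_J/2\qquad\big(\nu\in(1-\tau)\bar\nu+\tau N_J,\ y\in K_J\big).
\]
Since $J$ is not flat, $N_J$ contains a cone whose base is an $m$-disc of radius $r$ and whose height exceeds $\delta$. The apex is within distance $2$ of the center of the base. The cone therefore contains an $(m+1)$-disc of radius $r\delta/12$ centered midway between these two points. Thus $(1-\tau)\bar\nu+\tau N_J$ contains an $(m+1)$-disc of radius $\tau r\delta/12$.

Each heavy nonflat block now has a point $y_i$, a set $K_J$, a depth $c_0H_J/2$ and an $(m+1)$-disc. These data satisfy the hypotheses of $(P_{m+1})$, and their values of $\ell$ and $D$ are no larger than before. Applying $(P_{m+1})$ with $c_0\vartheta/4$ in place of $\vartheta$ shows that these blocks contribute at most $\vartheta\ell/2+CD$. This proves $(P_m)$.
\end{proof}

\begin{remark}
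The term $\vartheta\ell$ cannot be omitted. There are nested convex bodies in the plane whose successive Hausdorff distances have an infinite sum \cite{BDLM}. We will use the fact that $\vartheta$ can be arbitrarily small.
\end{remark}

The next lemma turns a quadratic dissipation inequality into a bound on length. Its constant does not depend on $\beta$.

\begin{lemma}\label{length}
Let $\Phi:\R^d\to[0,\infty)$ be convex and $C^1$, with $S_\Phi=\{\Phi=0\}\ne\varnothing$. On an interval $[s,T]$, let $\beta>0$ be nondecreasing and $e\ge0$ nonincreasing, both of class $C^1$. Let $Z$ be a Lipschitz curve in $\R^d$ and $p$ a Lipschitz curve in a Euclidean space. Put $v=\norm p+\beta\norm{\nabla\Phi(Z)}$, and suppose that for some $c\in(0,1]$, almost everywhere,
\begin{equation}\label{abs}
\beta\frac{d}{dt}\Phi(Z)+\ip{p}{\dot p}\le-cv^2+e^2,\qquad\norm{\dot Z}+\norm{\dot p}\le\frac{v+e}{c}.
\end{equation}
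Then, with $C$ depending only on $d$ and $c$,
\[
\int_s^Tv\le C\Big(\max_{[s,T]}\dist(Z,S_\Phi)+\norm{p(s)}+e(s)+\int_s^Te\Big).
\]
\end{lemma}

\begin{proof}
By adding a constant to $e$ and then letting it tend to zero, we may assume $e>0$. Let $D=\max_{[s,T]}\dist(Z,S_\Phi)$, and set
\[
F(t)=\Phi(Z(t)),\qquad\bar F(t)=\max_{[t,T]}F .
\]
The function $\bar F$ is Lipschitz and nonincreasing, and it is locally constant where $\bar F>F$. At an interior point where $\bar F'<0$ we therefore have $F=\bar F>0$, and hence $\nabla\Phi(Z)\ne0$. Define $w=-\bar F'/\norm{\nabla\Phi(Z)}$ at these points, and $w=0$ elsewhere.

\emph{Step 1: a bound on $\int w$.} Take a partition $s=t_0<\dots<t_n=T$, and keep the indices $k$ with $\bar F(t_{k-1})>\bar F(t_k)$. For each of them choose $s_k\in[t_{k-1},t_k]$ with $F(s_k)=\bar F(t_{k-1})$. The points $y_k=Z(s_k)$ and the sets $K_k=\{\Phi\le\bar F(t_k)\}$, $K=S_\Phi$ satisfy the hypotheses of Lemma \ref{geo}. By convexity, for every $\iota>0$,
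\[
\dist(y_k,K_k)\ge\frac{\bar F(t_{k-1})-\bar F(t_k)}{\iota+\norm{\nabla\Phi(Z(s_k))}}.
\]
The right sides form a Riemann--Stieltjes sum with a continuous integrand. Letting the mesh and then $\iota$ tend to zero, we obtain
\begin{equation}\label{wbound}
\int_s^Tw\le\vartheta\int_s^T\norm{\dot Z}+C(d,\vartheta)D .
\end{equation}

\emph{Step 2: an energy in which $\dot\beta$ has a favorable sign.} Put
\[
E=\norm p^2-2\beta(\bar F-F).
\]
Since $\dot\beta\ge0$, $\bar F\ge F$ and $-\beta\bar F'\le vw$, the first inequality in \eqref{abs} gives
\[
\tfrac12\dot E\le-cv^2+e^2+vw .
\]
Define $Q=\sqrt{E+e^2}$ where $E\ge0$, and $Q=e+E/(2e)$ where $E<0$. This is a $C^1$ function of $(E,e)$ that increases with $e$. Its derivative in $E$ is $1/(2\varkappa)$, where $\varkappa=\sqrt{\max\{E,0\}+e^2}$ satisfies $e\le\varkappa\le v+e$. Hence $\dot Q\le\dot E/(2\varkappa)$ almost everywhere.

If $w\le cv/2$, it follows that
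\[
\dot Q\le-\frac c2\,\frac{v^2}{v+e}+e\le-\frac c2v+2e .
\]
If $w>cv/2$, then the nonnegative function $\bar F-F$ vanishes at this point, and so does its derivative. Thus $E=\norm p^2$, $\dot E=2\ip{p}{\dot p}$ and $\varkappa\ge\norm p$. This gives $\dot Q\le\norm{\dot p}\le(v+e)/c$, while $v<2w/c$. In both cases
\[
\dot Q+\frac c2v\le C(w+e),
\]
with $C$ depending only on $c$. Since $Q(T)\ge0$ and $Q(s)\le\norm{p(s)}+e(s)$, integration gives
\[
\int_s^Tv\le C\Big(\norm{p(s)}+e(s)+\int_s^Te+\int_s^Tw\Big).
\]
Insert \eqref{wbound} and the bound $\norm{\dot Z}\le(v+e)/c$. For $\vartheta$ small enough in terms of $c$, the resulting multiple of $\int v$ is absorbed by the left side.
\end{proof}

The last lemma is a known interpolation result \cite{THG,AM}. We use it only for the counterexample in infinite dimension.

\begin{lemma}\label{interp}
Let $\mathcal H$ be a Hilbert space, let $L>0$, and let $(z_i,g_i,F_i)_{i\in I}$ be a family in $\mathcal H\times\mathcal H\times\R$ such that
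\[
F_j-F_i-\ip{g_i}{z_j-z_i}\ge\frac1{2L}\norm{g_j-g_i}^2\qquad(i,j\in I).
\]
Then some convex function $f$ with $L$-Lipschitz gradient satisfies $f(z_i)=F_i$ and $\nabla f(z_i)=g_i$ for all $i$.
\end{lemma}

\begin{proof}
Let $\varphi(g)=\sup_i\{\ip{z_i}{g}-F_i+\norm{g-g_i}^2/(2L)\}$. By hypothesis, the supremum at $g=g_i$ is attained at the index $i$. So $\varphi$ is proper, lower semicontinuous and $(1/L)$-strongly convex, and $z_i\in\partial\varphi(g_i)$. Its Fenchel conjugate is the required function.
\end{proof}

\section{Convergence Analysis}\label{sec:ana}

For a solution of \eqref{DS} we write
\[
a=1-\kappa,\qquad p=\dot x,\qquad u=x+p/\kappa,\qquad G=\beta\nabla_x\Lag(z,\lambda)+\epsilon z .
\]
The primal equation then gives
\begin{equation}\label{first}
\dot p=-\kappa p-G,\qquad\dot z=ap-G,\qquad\kappa\dot u=-G .
\end{equation}
We also put $B(t)=\int_0^t\beta$ and $\Lambda(t)=\int_0^t\epsilon$.

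\begin{theorem}\label{main}
Let $\X$ and $\Y$ be finite-dimensional and let $0<\kappa<1$. Assume that $\nabla f$ is $L$-Lipschitz, or that $A=0$. There is $\rho_0>0$, depending only on $\kappa$, $L$ and $A$, with the following property.

Let $\rho\ge\rho_0$, let $\beta$ and $\epsilon$ be any functions satisfying \eqref{H}, and let $(x,\lambda)$ solve \eqref{DS} with $\eta=\rho\beta$ and $\sigma=\rho$. Denote by $x^*$ the minimum-norm solution of \eqref{P}, and by $\lambda^*$ the multiplier nearest to $\lambda(0)$. Then:
\begin{enumerate}
\item[(i)] $\dot x(t)\to0$, $\lambda(t)\to\lambda^*$, and $x(t)$ converges to a solution of \eqref{P}. If $\int_0^\infty\epsilon=\infty$, this solution is $x^*$. If $\int_0^\infty\epsilon<\infty$, the curves $x$, $z$ and $\lambda$ have finite length.
\item[(ii)] As $t\to\infty$,
\[
|f(z(t))-f^*|+\norm{Az(t)-b}+\norm{\nabla_x\Lag(z(t),\lambda(t))}=o\Big(\frac1{B(t)-B(t-1)}\Big).
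\]
\item[(iii)] $\Lag(z(t),\lambda^*)-f^*=O\big((1+\Lambda(t))/B(t)\big)$. If $\int_0^\infty\epsilon<\infty$, this gap is $o(1/B(t))$.
\end{enumerate}
In particular, if $\int_0^\infty\epsilon=\infty$ and $\lambda(0)\in\ran A$, the trajectory converges to the minimum-norm element of $\Omega$.
\end{theorem}

\begin{proof}
Put $\delta=\epsilon/\beta$, which is nonincreasing and tends to zero. Since $\dot\lambda\in\ran A$ and the multipliers form a translate of $\ker A^*$, we have $\lambda(t)-\lambda^*\in\ran A$ for all $t$. After shifting the origin of time we may assume $\epsilon\le1$ and $\delta\le1$. Once $\rho$ is fixed, $C$ and $c$ denote positive constants independent of time.

\emph{Step 1: a convex function of the primal and dual variables.} Let $\Pi$ be the orthogonal projection on $\ran A^*$. Write
\[
z=x^*+y+r,\qquad y\in\ker A,\quad r\in\ran A^*,
\]
so that $Az-b=Ar$. On $\ker A$ define
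\[
g(y)=f(x^*+y)-f^*\ge0,\qquad k(y)=\Pi\nabla f(x^*+y).
\]
Let $M$ be the inverse of $\rho A^*A$ on $\ran A^*$, and let $m=\norm M$. Note that $m\to0$ as $\rho\to\infty$. Introduce
\[
\mu=\lambda-\rho Ar,\qquad\xi_1=A^*\lambda+k(y),\qquad\xi_2=A^*\mu+k(y),
\]
and let $\xi=(\ip{M\xi_1}{\xi_1}+\ip{M\xi_2}{\xi_2})^{1/2}$. Then $r=M(\xi_1-\xi_2)$, and the dual equation gives, almost everywhere,
\begin{equation}\label{xi}
\dot\mu=\rho\beta Ar,\qquad\dot\xi_2=\beta(\xi_1-\xi_2)+\tfrac d{dt}k(y),\qquad\dot\xi_1=\dot\xi_2+M^{-1}\dot r .
\end{equation}
Set
\[
Z=(y,M^{1/2}\xi_1,M^{1/2}\xi_2),\qquad\Phi(Z)=g(y)+\tfrac12\xi^2 .
\]
Penalizing the error in the multiplier is an idea from exact augmented Lagrangians \cite{DG}. Here we regard the errors as coordinates. This makes $\Phi$ a convex $C^1$ function on $\ker A\times\ran A^*\times\ran A^*$, with zero set $S_\Phi=(S-x^*)\times\{0\}\times\{0\}$. When $A=0$, the variables $r,\xi_1,\xi_2$ vanish, $m=0$, and all terms containing $L$ below are absent.

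We have
\begin{equation}\label{err}
\norm{\nabla_x\Lag(z,\lambda)-\nabla g(y)-\xi_1}\le L\norm r,\qquad\norm{M(\xi_1\pm\xi_2)}\le\sqrt{2m}\,\xi .
\end{equation}
Write $\dot\Phi=\frac d{dt}\Phi(Z)$. By \eqref{xi},
\[
\dot\Phi=\ip{\nabla g(y)+\xi_1}{\dot z}+\beta\big(2\ip{M\xi_1}{\xi_1}-\xi^2\big)+\ip{M(\xi_1+\xi_2)}{\tfrac d{dt}k(y)} .
\]
By \eqref{first}, $a\ip{p}{\dot p}=-a\kappa\norm p^2-\norm G^2-\ip{G}{\dot z}$. Using \eqref{err} and $\norm{\frac d{dt}k(y)}\le L\norm{\dot z}$, we obtain
\begin{align*}
\beta\dot\Phi+a\ip{p}{\dot p}+\epsilon\ip{z}{\dot z}
\le{}&-a\kappa\norm p^2-\norm G^2-\beta^2\xi^2\\
&+2m\beta^2\norm{\xi_1}^2+3\sqrt m\,L\beta\xi\norm{\dot z}.
\end{align*}
Moreover $\norm{\dot z}\le\norm p+\norm G$. Applying $\Pi$ to the definition of $G$ and using $\delta\le1$ gives
\[
\beta\norm{\xi_1}\le\norm G+\epsilon\norm{x^*}+(L+1)\sqrt{2m}\,\beta\xi .
\]
If $m$ is small enough in terms of $\kappa$ and $L$, Young's inequality therefore yields
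\begin{equation}\label{key}
\beta\dot\Phi+a\ip{p}{\dot p}+\epsilon\ip{z}{\dot z}\le-\tfrac12\big(a\kappa\norm p^2+\norm G^2+\beta^2\xi^2\big)+\epsilon^2\norm{x^*}^2 .
\end{equation}
This is the only condition that defines $\rho_0$.

\emph{Step 2: $\Phi(Z)$ is bounded.} Let
\[
W=\Phi(Z)+\frac{a\norm p^2+\epsilon\norm z^2}{2\beta}.
\]
Since $1/\beta$ and $\delta$ are nonincreasing, $\beta\dot W$ is at most the right side of \eqref{key}. At almost every time with $\dot W>0$ we thus have $\epsilon>0$ and $\norm p+\norm G+\beta\xi\le C\epsilon$. Projecting $G$ on $\ker A$ then gives $\norm{\nabla g(y)+\delta y}\le C\delta$. Since $\ip{\nabla g(y)}{y}\ge g(y)\ge0$, it follows that
\[
g(y)+\delta\norm y^2\le C\delta\norm y .
\]
So $\norm y\le C$ and $W\le C_1\delta$ at such a time, for a fixed constant $C_1$. Consequently
\begin{equation}\label{mono}
\widehat W=\max\{W,C_1\delta\}\quad\text{is nonincreasing}.
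\end{equation}

\emph{Step 3: the length estimate.} Put
\[
v=\sqrt a\,\norm p+\beta\norm{\nabla\Phi(Z)},\qquad R(t)=1+\max_{[0,t]}\big(\norm Z+\norm p\big).
\]
Then $\norm z\le CR$, and \eqref{err} gives
\[
\norm G\le C(v+\epsilon R),\qquad v\le C(\norm p+\norm G+\beta\xi+\epsilon R).
\]
Apply Young's inequality to $\epsilon\ip{z}{\dot z}$ in \eqref{key}, and use \eqref{first} and \eqref{xi}. We obtain
\begin{equation}\label{two}
\begin{gathered}
\beta\dot\Phi+a\ip{p}{\dot p}\le-cv^2+C\epsilon^2R^2,\\
\norm{\dot Z}+\norm{\dot p}+\norm{\dot z}+\norm{\dot\mu}\le C(v+\epsilon R).
\end{gathered}
\end{equation}
On any interval $[s,t]$, Lemma \ref{length} applies to $Z$ and $\sqrt a\,p$, with $e=CR(t)\epsilon(\cdot)$. Hence
\begin{equation}\label{star}
\int_s^tv\le C\Big(\max_{[s,t]}\dist(Z,S_\Phi)+\norm{p(s)}+R(t)\big(\epsilon(s)+\Lambda(t)-\Lambda(s)\big)\Big).
\end{equation}
In particular,
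\begin{equation}\label{unit}
\int_s^t\norm p\le CR(t)\qquad\text{whenever }\Lambda(t)-\Lambda(s)\le1 .
\end{equation}

\emph{Step 4: smallness relative to $R$.} We do not yet know that $R$ is bounded. We first prove that
\begin{equation}\label{small}
\dist(Z(t),S_\Phi)=o(R(t)),\qquad\norm{p(t)}=o(R(t)).
\end{equation}

Suppose that $R$ is bounded. Since $\Phi(Z)\le\norm{\nabla\Phi(Z)}\norm Z$, we have $\beta\widehat W\le C(v+\epsilon)$. By \eqref{mono} and \eqref{star},
\begin{equation}\label{rate}
B(t)\widehat W(t)\le\int_0^t\beta\widehat W\le C(1+\Lambda(t)).
\end{equation}
As $(1+\Lambda)/B\to0$, we get $\Phi(Z)\to0$. By compactness, $\dist(Z,S_\Phi)\to0$.

Suppose instead that $R\to\infty$. Any sequence of times tending to infinity has a subsequence $(t_j)$ along which $Z(t_j)/R(t_j)$ tends to some $Z_\infty$. For $h>0$ and large $j$, convexity and Step 2 give
\[
\Phi\big(hZ(t_j)/R(t_j)\big)\le h\,\Phi(Z(t_j))/R(t_j)\to0 .
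\]
So $hZ_\infty\in S_\Phi$ for all $h>0$, and
\[
\dist(Z(t_j),S_\Phi)\le\norm{Z(t_j)-R(t_j)Z_\infty}=o(R(t_j)).
\]
The first part of \eqref{small} holds in both cases.

For the second part, fix $T\ge1$. For large $t$, \eqref{unit} provides $s\in[t-T,t]$ with $\norm{p(s)}\le CR(t)/T$. Applying \eqref{two} and \eqref{star} on $[s,t]$ gives $\norm{p(t)}\le CR(t)/T+o(R(t))$, where $C$ is independent of $T$. Letting $T\to\infty$ proves \eqref{small}.

The function $k$ equals $-A^*\lambda^*$ on $S-x^*$, so $A^*(\mu-\lambda^*)=\xi_2-k(y)+k(y')$ for all $y'\in S-x^*$. Since $\mu-\lambda^*\in\ran A$, we deduce that
\begin{equation}\label{dual}
\norm{\mu-\lambda^*}+\norm{\lambda-\lambda^*}+\dist(z,S)\le C\dist(Z,S_\Phi)=o(R).
\end{equation}

\emph{Step 5: proof of (i) and (iii).} Let $o_s$ denote a quantity that tends to zero as $s\to\infty$, uniformly in $t\ge s$.

\emph{Case (I): $\int_0^\infty\epsilon<\infty$.} By \eqref{two}, \eqref{star} and \eqref{small}, we have $R(t)\le R(s)+o_sR(t)$. So $R$ is bounded, and \eqref{star} gives $\int_0^\infty v<\infty$. By \eqref{two}, the curves $x$, $z$, $\mu$ and $\lambda$ have finite length. Their limits are identified by \eqref{small} and \eqref{dual}.

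\emph{Case (II): $\int_0^\infty\epsilon=\infty$.} Consider
\[
V=\frac\kappa2\norm{u-x^*}^2-\frac a{2\kappa}\norm p^2+\frac1{2\rho}\norm{\mu-\lambda^*}^2 .
\]
Since $u=z+ap/\kappa$, \eqref{first} and \eqref{xi} give
\[
\dot V=a\norm p^2-\beta\ip{\nabla f(z)-\nabla f(x^*)}{z-x^*}-\rho\beta\norm{Az-b}^2-\epsilon\ip{z}{z-x^*}.
\]
By \eqref{small} and \eqref{dual}, $V=\frac\kappa2\norm{z-x^*}^2+o(R^2)$. Since $x^*$ is the projection of $0$ on $S$,
\[
\ip{z}{z-x^*}\ge\norm{z-x^*}^2-\norm{x^*}\dist(z,S)=\frac2\kappa V+o(R^2).
\]
Thus $\dot V+\frac2\kappa\epsilon V\le\norm p^2+\epsilon\,o(R^2)$, and so
\[
V(t)\le e^{-2(\Lambda(t)-\Lambda(s))/\kappa}V(s)+o_sR(t)^2+o_sR(t)\int_s^te^{-2(\Lambda(t)-\Lambda(\tau))/\kappa}\norm{p(\tau)}\,d\tau .
\]
Starting from $t$, cut $[s,t]$ into intervals on which $\Lambda$ increases by $1$, with one shorter interval if needed. By \eqref{unit}, the last integral is at most $CR(t)\sum_{j\ge0}e^{-2j/\kappa}$. Letting $t$ and then $s$ tend to infinity gives $\limsup V/R^2\le0$. Hence $\norm{z-x^*}=o(R)$.

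Together with \eqref{small}, this yields $\norm Z+\norm p=o(R)$. By the definition of $R$, this is possible only if $R$ is bounded. Therefore $z\to x^*$, $p\to0$ and $\lambda\to\lambda^*$. This completes the proof of (i).

In both cases $R$ is bounded, so \eqref{rate} holds. If $\Lambda$ is bounded, then $\int_0^\infty\beta\widehat W<\infty$, and \eqref{mono} improves the estimate to $\widehat W=o(1/B)$. When $A=0$, the gap in (iii) equals $\Phi(Z)$. Otherwise $\Lag(\cdot,\lambda^*)-f^*$ is nonnegative, has an $L$-Lipschitz gradient, and equals $g(y)$ at $x^*+y$. Its gradient at that point has norm at most $\sqrt{2Lg(y)}$, so
\[
\Lag(z,\lambda^*)-f^*\le2g(y)+L\norm r^2\le C\widehat W .
\]
This proves (iii).

\emph{Step 6: proof of (ii).} Put $\zeta=(z,\mu/\sqrt\rho)$ and
\[
\mathcal M(\zeta)=\big(\nabla f(z)+A^*(\mu+\rho(Az-b)),\ -\sqrt\rho\,(Az-b)\big),\qquad h=\Big(\frac{ap-\epsilon z}{\beta},\,0\Big).
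\]
The operator $\mathcal M$ is monotone, and $\dot\zeta=\beta(h-\mathcal M(\zeta))$. Take $B$ as the time variable and compare $\zeta$ with a translate of itself. By monotonicity, their distance grows no faster than the distance between the corresponding values of $h$. Dividing by the length of the translation and letting it tend to zero, we get
\begin{equation}\label{res}
\norm{\mathcal M(\zeta(t))-h(t)}\le\frac{\norm{\dot\zeta(s)}}{\beta(s)}+\int_s^t\norm{\dot h}\qquad(s\le t).
\end{equation}

By \eqref{star} and \eqref{small}, $\int_{t-1}^tv\to0$. By \eqref{two}, the length of $\zeta$ on $[t-1,t]$ tends to zero. So do the supremum and the total variation of $ap-\epsilon z$ on that interval. Since $1/\beta$ is nonincreasing, $\int_s^t\norm{\dot h}=o(1)/\beta(s)$ uniformly for $s\in[t-1,t]$. Multiplying \eqref{res} by $\beta(s)$ and integrating over these $s$ gives
\[
\big(B(t)-B(t-1)\big)\norm{\mathcal M(\zeta(t))-h(t)}\to0 .
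\]
Also $(B(t)-B(t-1))\norm{h(t)}\le\beta(t)\norm{h(t)}\to0$. This proves the estimates for feasibility and stationarity. The estimate for the objective follows from
\[
-\ip{\lambda^*}{Az-b}\le f(z)-f^*\le\ip{\nabla_x\Lag(z,\lambda)}{z-x^*}-\ip{\lambda}{Az-b}.\qedhere
\]
\end{proof}

\begin{remark}
The dual equation in Theorem \ref{main} reads $\dot\lambda=\rho\beta\,\nabla_\lambda\Lag(z+\dot z/\beta,\lambda)$. It has the form used in \cite{MLX}, with an extrapolation time that shrinks as $\beta$ grows. The rates do not come from reparametrizing a slower system, since the damping in \eqref{DS} stays fixed while $\beta$ is arbitrary.
\end{remark}

We now show that the finite dimension is essential. Part (i) of the next theorem uses the usual Lyapunov argument, as in \cite{HHF,MLX}. Part (ii) shows that its growth condition is sharp.

\begin{theorem}\label{hilbert}
Let $\X$ and $\Y$ be Hilbert spaces, let $0<\kappa<1$, and put $\theta=(1-\kappa)/\kappa$. Assume \eqref{H}.
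\begin{enumerate}
\item[(i)] Suppose that $\theta\dot\beta\le\beta$, $\epsilon=0$, $\eta=\beta$ and $\sigma=\theta\beta$. Then every solution of \eqref{DS} is bounded, and $|f(z)-f^*|+\norm{Az-b}=O(1/\beta)$.
\item[(ii)] Suppose that $\beta(t)=e^{\omega t}$ with $\theta\omega>1$, and that $\dot\epsilon(t)\to0$. Let $\ker A$ be infinite-dimensional and $b\in\ran A$. Then there is a convex $f$ with Lipschitz gradient and $\Omega\ne\varnothing$ such that, for any gains $\eta$ and $\sigma$, \eqref{DS} has a solution for which $\norm{x(t)}$ grows at least exponentially.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(x^*,\lambda^*)\in\Omega$ and $F=\Lag(z,\lambda^*)-f^*$, and define
\[
\mathcal E=\frac\kappa2\norm{u-x^*}^2+\frac a2\norm p^2+\theta\beta F+\frac12\norm{\lambda-\lambda^*}^2 .
\]
We have $z+\theta\dot z=u+\theta\dot p$ and $\dot\lambda=\beta A(z+\theta\dot z-x^*)$. Taking the inner product of $G=-\kappa\dot u=-\dot p-\kappa p$ with $z+\theta\dot z-x^*$ gives
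\[
\dot{\mathcal E}=-\beta\ip{\nabla_x\Lag(z,\lambda^*)}{z-x^*}+\theta\dot\beta F-\theta\norm{\dot p}^2\le-(\beta-\theta\dot\beta)F\le0 .
\]
So the solution is bounded and $F=O(1/\beta)$. The function $\mu=\lambda-\theta\beta(Az-b)$ satisfies
\[
\dot\mu=\frac{\beta-\theta\dot\beta}{\theta\beta}\,(\lambda-\mu).
\]
Thus $\mu(t)$ is an average of $\mu(0)$ and past values of $\lambda$, and is bounded. This gives $\norm{Az-b}=O(1/\beta)$, and the estimate for the objective follows.

(ii) We first treat $A=0$ in the space $L^2(\R)$. We prescribe a slowly traveling wave and construct an objective that drives it.

\emph{Step 1: the curve.} Let $\phi(t)=(2/\pi)^{1/4}e^{-(\cdot-t)^2}$, so that $\ip{\phi(t)}{\phi(s)}=e^{-(t-s)^2/2}$. Since $\theta\omega>1$, we can fix $\iota>0$ such that
\[
c_0:=1-\kappa-\kappa\iota-\kappa/\omega>0 .
\]
For small $h>0$ put $\varrho=\iota h^2$, $\nu=\omega-2\varrho>0$, and
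\[
x(t)=e^{\varrho t}\phi(ht),\qquad z=x+\dot x,\qquad n=-\ddot x-\kappa\dot x .
\]
Then $\ip{n(t)}{z(t+s)}=e^{2\varrho t}\psi(s)$, where
\[
\frac{\psi(s)}{h^2}=\Big(1+\frac d{ds}\Big)\Big[\big(1-\kappa(\iota+s)-h^2(\iota+s)^2\big)k_0(s)\Big],\qquad k_0(s)=e^{h^2(\iota s-s^2/2)} .
\]
As $h\to0$, $\psi/h^2$ tends to $\psi_0(s)=1-\kappa-\kappa\iota-\kappa s$ in $C^2$ on compact sets. Expanding the derivative gives
\[
\frac{\psi(s)}{h^2}=\Big(\psi_0(s)-(1-\kappa)h^2s^2+O\big(h^2(1+|s|)+h^4(1+|s|)^3\big)\Big)k_0(s).
\]
Because $k_0$ is a Gaussian of width $1/h$, it follows that
\begin{equation}\label{psi}
\psi(s)/h^2\le\psi_0(s)k_0(s)+O(h)\qquad\text{uniformly in }s\in\R .
\end{equation}

\emph{Step 2: a convexity inequality.} Put $F_0=-\psi'(0)/\nu$ and
\[
\Delta(s)=F_0(e^{-\nu s}-1)+\psi(0)-\psi(s).
\]
Then $\Delta(0)=\Delta'(0)=0$. As $h\to0$, we have $F_0/h^2\to\kappa/\omega$ and $(\psi(0)-F_0)/h^2\to c_0$. For all small $h$, we bound $\Delta$ on three ranges.
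\begin{itemize}
\item For $s\ge1/\kappa$ we have $\psi_0(s)<0$, so \eqref{psi} gives $\Delta(s)\ge c_0h^2/2$.
\item For $s\le0$ we have $\psi_0(s)>0$ and $k_0(s)\le1$, so \eqref{psi} gives
\[
\Delta(s)/h^2\ge\frac\kappa{2\omega}(e^{\nu|s|}-1)-\kappa|s|-1 .
\]
This is at least $\frac\kappa{4\omega}e^{\nu|s|}$ for $s\le-s_0$, with $s_0$ independent of $h$.
\item On $[-s_0,1/\kappa]$, $\Delta''/h^2$ converges uniformly to $\kappa\omega e^{-\omega s}>0$.
\end{itemize}
We can therefore fix $h$ and $c>0$ such that $F_0>0$, $\psi(0)>F_0$ and
\begin{equation}\label{Delta}
\Delta(s)\ge c\,\varpi(s),\qquad\text{where }\varpi(s)=\min\{s^2,1\}\max\{1,e^{-\nu s}\}.
\end{equation}

\emph{Step 3: the objective.} For $t\ge t_1$, with $t_1\ge0$ to be chosen, define
\[
g(t)=e^{-\omega t}\big(n(t)-\epsilon(t)z(t)\big),\qquad F(t)=-\int_t^\infty\ip{g}{\dot z}.
\]
Let $\bar\epsilon=\sup_{t\ge t_1}(\epsilon+|\dot\epsilon|)$ and $\chi(s)=\ip{z(0)}{z(s)}$. The function $\chi$ is smooth and bounded. For $t,t+s\ge t_1$,
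\begin{multline*}
e^{\nu t}\big(F(t+s)-F(t)-\ip{g(t)}{z(t+s)-z(t)}\big)\\
=\Delta(s)+\Big[\epsilon(t)\big(\chi(s)-\chi(0)\big)-\chi'(0)\int_0^s\epsilon(t+\tau)e^{-\nu\tau}d\tau\Big].
\end{multline*}
The bracket and its derivative vanish at $s=0$, and its absolute value is at most $C\bar\epsilon\,\varpi(s)$. Similarly,
\[
e^{\nu t}F(t)=F_0+O(\bar\epsilon),\qquad e^{\nu t}\big(\ip{g(t)}{z(t)}-F(t)\big)=\psi(0)-F_0+O(\bar\epsilon).
\]
Finally, $\norm{g(t)}+\norm{\dot g(t)}\le Ce^{-\nu t/2}$, so $\norm{g(t+s)-g(t)}^2\le Ce^{-\nu t}\varpi(s)$.

Choose $t_1$ so that $\bar\epsilon$ is small. By \eqref{Delta} and these estimates, the triples $(z(t),g(t),F(t))$ for $t\ge t_1$, together with $(0,0,0)$, satisfy the hypothesis of Lemma \ref{interp} for some $L$. The resulting function $f_0$ is minimized at $0$, and
\[
\ddot x+\kappa\dot x+e^{\omega t}\nabla f_0(z)+\epsilon z=0\quad(t\ge t_1),\qquad\norm{x(t)}=e^{\varrho t}.
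\]

In the general case, identify $L^2(\R)$ with a closed subspace of $\ker A$. Let $P$ be the orthogonal projection on it, and take $f=f_0\circ P$. If $A\bar x=b$, then $(\bar x-P\bar x,0)\in\Omega$. Since $PA^*=0$, the $P$-component of the primal equation does not involve $\lambda$. Any solution whose $P$-component has the above position and velocity at $t_1$ has the required growth.
\end{proof}

\begin{remark}
For \eqref{GS} with constant $\gamma$ and $\Gamma$, the threshold of Theorem \ref{hilbert} is $\dot\beta/\beta=\gamma/(1-\gamma\Gamma)$. Thus Hessian damping with $0<\gamma\Gamma<1$ leaves a finite limit on the growth rate in Hilbert space, while in finite dimension there is none.
\end{remark}

\section{Examples}\label{sec:ex}

The first two examples state Theorem \ref{main} in the original time variable. The third shows that it depends on the Hessian damping. All three are finite-dimensional.

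\begin{example}\label{ex:slow}
Let $\gamma=\alpha/t^q$ with $\alpha>0$ and $0<q<1$, and take
\[
\Gamma(t)=\kappa\int_t^\infty\exp\Big(-\int_t^s\gamma\Big)ds .
\]
This function is nondecreasing, satisfies \eqref{kappa}, and is asymptotic to $\kappa t^q/\alpha$. Take $\eta=\rho\Gamma\beta$ and $\sigma=\rho$ in \eqref{GS}. Theorem \ref{main} then applies to every positive nondecreasing $\beta\in C^1$ and every $\epsilon\in C^1$ for which $\Gamma^2\epsilon$ decreases to zero. The minimum-norm solution is selected if $\int^\infty t^q\epsilon(t)\,dt=\infty$. For instance, $\beta(t)=e^{t^2}$ gives objective, feasibility and stationarity residuals of order $o(t^{1-q}e^{-t^2})$. With the same viscous damping, the assumptions of \cite{MLX} force $\beta(t)=o(t^{1-q})$.
\end{example}

\begin{example}
Let $f$ be a convex $C^1$ function on $\R^d$ that attains its minimum, and consider
\[
\ddot x+\frac\alpha t\dot x+\nabla f(x+rt\dot x)=0,\qquad\alpha>1,\quad0<r<\min\Big\{\frac12,\frac1{\alpha-1}\Big\}.
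\]
Here $\kappa=r(\alpha-1)$. By Theorem \ref{main}, every trajectory has finite length and $f(z(t))-f^*=o(t^{-2})$. Convexity gives $rt\frac d{dt}f(x)\le f(z)-f(x)$. Since $1/r>2$, integration yields $f(x(t))-f^*=o(t^{-2})$ as well. An arbitrarily small $r$ thus gives the accelerated rate for all $\alpha>1$, including values below the classical range $\alpha\ge3$ of \cite{SBC}.
\end{example}

\begin{example}\label{ex:none}
Consider $\ddot x+\dot x+\beta(t)f'(x)=0$ on $\R$, with $f(x)=\frac12\dist(x,[-1,1])^2$. Start at rest from $x=2$, with $\beta=1$. We construct $\beta$ inductively.

Suppose that the particle is at rest outside $[-1,1]$ and that $\beta$ is then held at a constant value $\bar\beta\ge1$. The particle enters $[-1,1]$ with a speed that depends continuously on $\bar\beta$ and tends to infinity with it. If the current value of $\beta$ gives a speed below $2$, as it does at the start, we raise $\beta$ so that the speed lies in $(3,4)$. By continuous dependence, the increase can be made smooth.

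Crossing $[-1,1]$ reduces the speed by exactly $2$ and takes time at least $1/2$. The particle then comes to rest on the other side. With $\beta$ unchanged it would return with speed below $2$, so the step can be repeated. We obtain a smooth nondecreasing $\beta$ on $[0,\infty)$ for which $x$ crosses $[-1,1]$ infinitely often. If $f'(x)$ is replaced by $f'(x+\Gamma\dot x)$ with any constant $\Gamma\in(0,1)$, Theorem \ref{main} shows that every trajectory for this same $\beta$ has finite length.
\end{example}

\section{Conclusion}

In finite dimension, implicit Hessian damping makes the inertial primal-dual system converge for every nondecreasing time scaling. The rates improve with the scaling, and minimum-norm selection is preserved. In Hilbert space a growth condition remains necessary, with the exact constant $\kappa/(1-\kappa)$.

Theorem \ref{main} requires $\Gamma$ to be a fixed fraction of the relaxation time, so it does not cover the bounded coefficient $r_0+r/t^q$ of \cite{MLX}. We also do not know whether the Lipschitz assumption and the lower bound on $\rho$ are needed when $A\ne0$, or how the best constant in Lemma \ref{geo} depends on the dimension. The results concern continuous time and make no claim about the complexity of explicit discretizations.

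\end{document}
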